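# Pooling Subtuple Representations Needs Linear Order in General and Order Three on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) often represent a node tuple by pooling representations of its subtuples. Xu and Zou [13] show that, with a most-expressive backbone, the power of a higher-order method depends only on its total order. However, their separation between consecutive orders pools just two subtuples. In this paper, we ask how far the order can be lowered when all subtuples are pooled. For every $k\ge3$ we construct a graph with $6k-8$ nodes on which order $k-1$ fails for a $k$-tuple. Then, we prove that no smaller graph exists if the entries of the tuple are pairwise non-isomorphic, or if the automorphism group is nilpotent. For arbitrary tuples, the worst-case order on $n$-node graphs, $n\ge10$, lies between $\lfloor (n+8)/6\rfloor$ and $(n+1)/2$. This settles the order of growth in a problem of Hartman, Hubička and Nešetřil on relational complexity. Finally, we show that on planar graphs order three suffices for tuples of every length, while order two does not.

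## 1 Introduction

Predicting links, hyperedges and other relations requires representations of node tuples. Pooling node representations is not enough, even when they separate all non-isomorphic nodes [10, 14]. Node labeling and higher-order GNNs both address this problem. Xu and Zou [13] unify them as $i$-$j$-NLs, which label $i$ nodes and then run a $j$-order GNN. With a most-expressive backbone, such a model identifies $(i+j)$-tuples up to isomorphism.

The cost of these models grows exponentially with the order, so one would like to represent a long tuple by pooling shorter ones. Proposition 3 of [13] limits this idea, but its counterexample only treats the prefix and the suffix of length $k-1$. It leaves open whether all pairs, all triples, or all subtuples of some slowly growing length would do.

The same question arises for permutation groups, where the required length is called *relational complexity* [4]. It is $n-1$ for the alternating group of degree $n$, but that action is not the automorphism group of a graph. It is $O(\log n)$ for primitive groups outside the large-base families [7]. Hartman, Hubička and Nešetřil [8, Problem 4.1] ask for its maximum over $n$-node graphs. Their examples grow at most logarithmically and their upper bound is $n-1$. We know of no better published bounds.

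In this paper, we first show that the maximum is $\Theta(n)$, using the parity gadget of Cai, Fürer and Immerman [2] in the compact form of Fürer [6]. Second, we prove that our example has exactly the smallest possible size when the target nodes are pairwise non-isomorphic. This is the main technical result, and it places no restriction on the graph. For arbitrary tuples we do not determine the leading constant, which remains between $1/6$ and $1/2$. Third, we prove that on planar graphs the hierarchy stops at order three.

## 2 Preliminary

### 2.1 Basic Concepts

**Notations.** Graphs are finite, simple and undirected, and may carry node features, which automorphisms must preserve. Let $[k]=\{1,\dots,k\}$. For a node tuple $\mathbf u=(u_1,\dots,u_k)$ and $J\subseteq[k]$, the subtuple indexed by $J$ is $\mathbf u_J$.

**Isomorphism.** Two tuples of $G$ are *isomorphic* if an automorphism maps one to the other entry by entry. A tuple is *heterogeneous* if its entries are pairwise non-isomorphic nodes. This holds, for instance, when they have different features.

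### 2.2 Pooling lower-order representations

Following [13], an $i$-$j$-NL with a most-expressive backbone is written $i$-$j$-$\mathrm{NL_E}$. By Theorem 2 of [13], it gives two $(i+j)$-tuples the same representation exactly when they are isomorphic. Any one such representation determines the graph, so we only compare tuples of the same graph.

**Definition 1.** Two $k$-tuples $\mathbf u,\mathbf v$ are *$r$-equivalent* if $\mathbf u_J$ and $\mathbf v_J$ are isomorphic whenever $|J|\le r$. Order $r$ *suffices* for $\mathbf u$ if every tuple $r$-equivalent to $\mathbf u$ is isomorphic to it. The pair $(\mathbf u,\mathbf v)$ is *critical* if it is $(k-1)$-equivalent but not isomorphic.

**Problem setup.** We evaluate an $i$-$j$-$\mathrm{NL_E}$ with $i+j=r$ on all $r$-tuples formed from entries of $\mathbf u$. We then apply an arbitrary pooling function, which may know the positions of those entries. The best such function recovers exactly the $r$-equivalence class of $\mathbf u$. If order $r$ does not suffice, a minimal non-isomorphic pair of subtuples is critical and has length greater than $r$. The task is therefore to find the longest critical pairs.

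## 3 On the order required by general graphs

### 3.1 Long critical pairs

We begin with the construction. The proofs for this section are in Appendices A and B.

**Theorem 2.** *For every $k\ge3$ there is a graph $G_k$ with $6k-8$ nodes and maximum degree at most $5$ that has a critical pair of $k$-tuples. No node features are needed. With suitable features, the tuples are heterogeneous and the automorphism group is abelian.*

Thus the separation in Proposition 3 of [13] survives every pooling of subtuples. The two tuples are nevertheless easy for node labeling: after their first $k-1$ nodes are labeled, an ordinary message passing network separates them.

### 3.2 The size of the example is optimal

One might hope for smaller examples with more complicated symmetries. For heterogeneous tuples there are none.

**Theorem 3.** *Suppose an $n$-node graph $G$ has a critical pair of $k$-tuples, where $k\ge3$. Then $n\ge2k-1$. If the tuples are heterogeneous, or if $\mathrm{Aut}(G)$ is nilpotent, then $n\ge6k-8$.*

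The proof applies unchanged to directed graphs with edge features. Padding $G_k$ with isolated nodes gives the following consequence.

**Corollary 4.** *Let $n\ge10$. The least order that suffices for all heterogeneous tuples in all $n$-node graphs with node features is exactly $\lfloor(n+8)/6\rfloor$. The least order that suffices for all tuples, with or without features, lies between $\lfloor(n+8)/6\rfloor$ and $\lfloor(n+1)/2\rfloor$.*

## 4 Planarity collapses the hierarchy

Bounded degree does not help, by Theorem 2. Planarity does. The proof is in Appendix C.

**Theorem 5.** *In a planar graph with arbitrary node features, order three suffices for every tuple of every length. Order two does not suffice for all triples in planar graphs.*

On planar graphs, pooling the outputs of a $2$-$1$-$\mathrm{NL_E}$ therefore matches every $i$-$j$-$\mathrm{NL_E}$. The theorem does not extend to graphs without a $K_5$ minor, as Appendix A shows.

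## 5 Conclusion

Pooling most-expressive representations of subtuples requires order $\Theta(n)$ in the worst case, and order three on planar graphs. We determined the exact order for heterogeneous tuples. Whether tuples with several isomorphic entries can raise the leading constant above $1/6$ remains open.

## A Proof of Theorem 2

All bits are in $\mathbb F_2$. The graph $G_k$ has *terminal* nodes $a_i^\alpha$ for $i\in[k]$ and *gate* nodes $m_r^{\alpha\beta}$ for $2\le r\le k-1$. This gives $2k+4(k-2)=6k-8$ nodes. For all bits $\alpha,\beta,\gamma$ and all applicable $r$, its edges are

$$m_r^{\alpha\beta}\sim a_r^{\alpha+\beta},\qquad m_r^{\alpha\beta}\sim m_{r+1}^{\beta\gamma},\qquad m_2^{\alpha\beta}\sim a_1^\alpha,\qquad m_{k-1}^{\alpha\beta}\sim a_k^\beta .$$

Every degree is at most $5$. Let $\mathbf u=(a_1^0,\dots,a_{k-1}^0,a_k^0)$ and $\mathbf v=(a_1^0,\dots,a_{k-1}^0,a_k^1)$.

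Take $x\in\mathbb F_2^k$ of even weight and put $s_r=x_1+\dots+x_r$. Adding $x_i$ to the superscript of $a_i$, and $(s_{r-1},s_r)$ to that of $m_r$, is an automorphism. For each $i\in[k]$, the choice $x=e_i+e_k$ maps $u_j$ to $v_j$ for all $j\ne i$. Hence the tuples are $(k-1)$-equivalent.

An automorphism sending $\mathbf u$ to $\mathbf v$ fixes $m_2^{00}$, the only common neighbor of $a_1^0$ and $a_2^0$. Inductively it fixes $m_{r+1}^{00}$, the only common neighbor of $m_r^{00}$ and $a_{r+1}^0$. But $m_{k-1}^{00}$ is adjacent to $a_k^0$ and not to $a_k^1$. So the pair is critical. Message passing carries out the same argument once $a_1^0,\dots,a_{k-1}^0$ are labeled.

Now give each node its name without superscripts as a feature. The automorphisms above remain, and the tuples become heterogeneous. By the common-neighbor argument, an automorphism fixing all terminals fixes all gates. The group therefore embeds in $\mathbb F_2^k$. ∎

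**Excluding a $K_5$ minor.** In the version with features, replace each $K_{2,2}$ between consecutive gates by a new node adjacent to its four nodes, with a feature recording $r$. The pair stays critical by the same argument. The new graph consists of subdivided copies of $K_4$ glued along pairs of nodes. After joining each such pair by an edge, every piece is a subdivision of a cubic graph with at most eight nodes. Such a piece has no $K_5$ minor, and gluing along edges does not create one.

## B Proof of Theorem 3

### B.1 Obstructions

Let a finite group $\Lambda$ act on a finite set $V$ of nodes. A map $V\to V$ is *legal* if on every pair of nodes it agrees with some element of $\Lambda$. The legal maps form Wielandt's 2-closure [12]. An *obstruction of order $k\ge2$* consists of such an action and $\mathbf u,\mathbf v\in V^k$ satisfying:

- **(O1)** For each $i\in[k]$, some $g_i\in\Lambda$ has $g_iu_j=v_j$ for all $j\ne i$.
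- **(O2)** No legal map sends $\mathbf u$ to $\mathbf v$.

For $\Lambda=\mathrm{Aut}(G)$ every legal map is an automorphism, so a critical pair gives an obstruction.

The nodes $u_j$ are the *targets*. The orbit $O_j$ of $u_j$ is a *target orbit*. It contains the distinct nodes $v_j$ and $g_ju_j$. A set is *free* if it contains no target. Write $\Lambda_S$ for the pointwise stabilizer of $\{u_j:j\in S\}$, and $\Lambda_j=\Lambda_{\{j\}}$.

Distinct orbits $O,O'$ are *linked* if $\Lambda$ is intransitive on $O\times O'$. In that case, one orbit on $O\times O'$ assigns to each $x\in O$ a nonempty proper subset $T(x)\subset O'$, its *trace*. The map $T$ is equivariant, and all traces have the same size.

We say $O$ *covers* $O'$ if there is an equivariant map $O\to O'$. This happens when the traces have size $1$ or $|O'|-1$, and we then take the traces to be single nodes. A cover of equal size is a *copy*.

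**Lemma 6.** *Each operation below turns an obstruction into an obstruction.*

*(a) For $|S|\le k-2$ and $i\notin S$, replace $\Lambda$ by $\Lambda_S$ and $\mathbf v$ by $g_i^{-1}\mathbf v$, and omit the coordinates in $S$.*

*(b) Replace $\Lambda$ by the subgroup generated by all $g_i^{-1}g_j$, and $\mathbf v$ by $g_1^{-1}\mathbf v$.*

*(c) Delete a free orbit covered by another orbit, or a free union of orbits linked to no orbit outside it. In particular, any free orbit with at most three nodes can be deleted.*

*Proof.* In (a), and in (b) with $i=1$, the elements $g_i^{-1}g_j$ witness (O1). A map $\pi$ violating the new (O2) would give the map $g_i\pi$ violating the old one.

For (c), it suffices to extend each legal map $\pi$ to the deleted nodes. On an unlinked union, use the identity. For a cover $\varphi$, set $\pi(\varphi(x))=\varphi(\pi(x))$. This is well defined and legal because $\pi$ agrees with a group element on any two nodes. Finally, an orbit with at most three nodes is covered by every orbit linked to it. ∎

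After (b), for any index $l$, the group is generated by the elements
$$h_j=g_l^{-1}g_j\quad(j\ne l),\qquad\text{where }h_j\text{ fixes }u_i\text{ for all }i\notin\{j,l\}.\tag{1}$$
If $k\ge3$, choosing $l\notin\{i,j\}$ gives
$$\Lambda=\langle\Lambda_i,\Lambda_j\rangle\qquad(i\ne j).\tag{2}$$

### B.2 The general bound and the nilpotent case

Since $k\ge3$, criticality forces the entries of each tuple to be distinct. Stabilize $u_1,\dots,u_{k-1}$ in turn. Before each step we have an obstruction, by Lemma 6(a).

Suppose stabilizing $u_j$ increases the number of orbits by only one. Then the current group is 2-transitive on $O_j$, and $O_j$ is linked to no orbit. Any permutation of $O_j$, combined with $g_j$ elsewhere, is legal. A suitable permutation violates (O2). Each step thus adds at least two orbits, and $n\ge1+2(k-1)$.

If $\mathrm{Aut}(G)$ is nilpotent, apply Lemma 6(b). Two targets in the same orbit would have conjugate proper stabilizers. Maximal subgroups of a nilpotent group are normal, so both stabilizers would lie in one maximal subgroup, contradicting (2).

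It remains to prove that **an obstruction with distinct target orbits has $|V|\ge6k-8$**. We use a discharging argument.

### B.3 A minimal counterexample

Choose a counterexample minimizing $k$, then $|V|$, then $|\Lambda|$. Target orbits have at least two nodes, so $k\ge3$. By minimality, (1) and (2) hold and Lemma 6(c) does not apply. In particular, a copy of a target orbit is a target orbit.

The graph of linked orbits is connected. Otherwise, split $V$ into nonempty unions of orbits $A,B$ with no links between them. Neither is free, so take $u_j\in A$ and $u_i\in B$. Using $g_i$ on $A$ and $g_j$ on $B$ violates (O2).

Say that $S\subseteq[k]$ *releases* a node if its $\Lambda_S$-orbit has at most three nodes and contains no $u_i$ with $i\notin S$. Enlarging $S$ preserves released nodes. We have
$$\text{every nonempty }S\text{ releases fewer than }6|S|\text{ nodes}.\tag{3}$$
For $|S|\le k-2$, Lemma 6(a) and (c) would otherwise give a smaller counterexample. For larger $S$, use $|V|<6k-8$.

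Suppose $O$ is linked to $O_j$, and put $H_j=\{x\in O:u_j\in T(x)\}$. This set is $\Lambda_j$-invariant and has density $|T(x)|/|O_j|$ in $O$. We say $j$ *halves* $O$ if this density is $1/2$. At least one half is then free. Two facts will be used repeatedly.

- **(F1)** If $O$ covers $O_j$, the fiber $H_j$ is free. Otherwise some $\Lambda_i$ with $i\ne j$ fixes $u_j$, contradicting (2).
- **(F2)** If $O_i,O_j$ are linked to $O$ but not to each other, the density of $H_i\cap H_j$ is the product of the two densities. This follows by double counting, since $\Lambda$ is transitive on $O_i\times O_j$.

**Lemma 7.** *Let $O$ be linked to $O_j$.*

1. *If $|O_j|=2$, then $O$ is free, $j$ halves $O$, and $|O|\ge8$.*
2. *If $|O_j|=3$, then $O$ covers $O_j$, and $|O|$ is $3$, $6$, or at least $12$. If $|O|=6$, no other orbit with fewer than $12$ nodes is linked to $O_j$. At most one target orbit is linked to $O_j$.*
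3. *If $|O_j|=4$, then either $O$ is its only copy, or $O$ covers it and $|O|\ge16$, or $j$ halves $O$ and $|O|\ge8$.*
4. *If $|O_j|=5$, then either $O$ is one of at most four copies, or $|O|\ge10$ is divisible by $5$.*

*Proof.* By (3), $\{j\}$ releases at most five nodes. It releases all of $O_j$ when $|O_j|\le4$. It also releases every free fiber or free half with at most three nodes.

In case 1, both fibers are free by the argument for (F1). Singleton fibers would make $O$ a free copy, so both have at least four nodes. The same count gives the size statements in cases 2 and 3. In case 3, $|O|=2$ is impossible, because free orbits of size two were deleted and case 1 excludes target orbits of size two.

Suppose two target orbits $O_a,O_b$ cover a three-node $O_j$. By (2), the images of $u_a,u_b$ and the node $u_j$ are distinct. Applying $g_a,g_b,g_j$ shows that the images of $v_a,v_b$ and the node $v_j$ are distinct too. This forces $g_ju_j=v_j$, a contradiction.

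In case 4, divisibility follows from the density of $H_j$. If $|O|=5$, the traces or their complements are single nodes or the edges of a pentagon. Each such edge determines the opposite node, so $O$ is a copy. Besides $u_j$, the set $\{j\}$ releases a node in every copy. ∎

### B.4 Collecting the deficits

We will find six nodes for every target, apart from a total shortfall of at most six. This gives $|V|\ge6k-6$, a contradiction.

A *family* consists of a target orbit of size at most five and all its copies. Its *deficit* is the sum of $6-|O_j|$ over its members. By Lemma 7, every deficit is at most six, and different families are unlinked. Some family exists, since $|V|<6k$. Leave its deficit unpaid, and take the index $l$ in (1) from this family.

Every other family is linked to an outside orbit. If one of these has at least eight nodes, choose it and let each index $j$ of the family *claim* $6-|O_j|$ nodes from it. We use corresponding traces for all members.

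Otherwise the family is a single three-node orbit $O_j$, linked only to a six-node orbit. That orbit covers no other family, since two unlinked three-node images would force its size to be divisible by nine. If it is free, $j$ claims three of its nodes, and this will be its only claim. If it is a target orbit $O_i$, we pass the deficit on as follows.

**Short tails.** The set $\{i\}$ releases the two-node fiber containing $u_i$, and its image in $O_j$. Let $O\ne O_j$ be linked to $O_i$; such an orbit exists by connectivity. The stabilizer of a node of $O$ is transitive on $O_j$ but not on $O_i$. Its trace is therefore a transversal of the three fibers, and $i$ halves $O$.

Here $|O|\ge8$. Indeed, (3) excludes size six and a free orbit of size four. Lemma 7 excludes target orbits of sizes two and four. If some such $O$ is not an eight-node target orbit, let $i$ claim three nodes from it. We call $O_j\cup O_i$ a *short tail*.

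**Long tails.** Otherwise, take an eight-node target orbit $O_m$ linked to $O_i$. The set $\{m\}$ releases a transversal of $O_i$. Let $P$ be the set of traces of $O_m$ on $O_i$, so $|P|\in\{2,4,8\}$.

The group $\Lambda_m$ is transitive on the three fibers. Its orbits on all transversals thus have sizes $1,3,3,1$, according to their intersection with $T(u_m)$. If $|P|=8$, then $\{m\}$ releases all of $O_m$. If $|P|=2$, it releases four nodes of $O_m$. Both contradict (3). Hence $|P|=4$, the orbit $O_m$ has four blocks of size two, and $\{m\}$ already releases five nodes.

Each node of $O_i$ lies in exactly two members of $P$. It follows that $P$ is one of the two parity classes of transversals. This identifies $O_i$ with the six pairs of members of $P$.

Suppose a second eight-node target orbit $O_{m'}$ were linked to $O_i$. Its traces would be the members of $P$ or their complements, so $\Lambda_{m'}$ would preserve a two-node block of $O_m$. That block is free by (2), and $\{m'\}$ would release seven nodes. So $O_i$ is linked only to $O_j$ and $O_m$.

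Let $O\ne O_i$ be linked to $O_m$; again one exists. The stabilizer of a node of $O$ is transitive on $O_i$, hence on $P$. Its trace on $O_m$ has four nodes, so $m$ halves $O$. Since $\{m\}$ can release no further node, $|O|\ge8$. Let $m$ claim one node from one such $O$. We call $O_j\cup O_i\cup O_m$ a *long tail*.

**Sources.** The claiming families and tails are called *sources*. They are disjoint, and each claims exactly its deficit: a short tail has $9$ nodes and two targets, and a long tail has $17$ nodes and three targets. Each claimant releases at least two nodes in its own source, and at least three unless its orbit has size two.

The orbits of claimants from different sources are unlinked. The size restrictions above leave only the case of two long tails, with claimants $m,m'$. If $O_m$ and $O_{m'}$ were linked, both $i$ and $m'$ would halve $O_m$. By (F2), $\{i,m'\}$ would release at least $6+3+5$ nodes, contradicting (3).

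In particular, no orbit inside a source receives a claim. It remains to show that all claims can be paid.

### B.5 Paying the claims

We need a standard count of generators in imprimitive actions; compare [3].

**Lemma 8.** *Let $Q_t\to\dots\to Q_0$ be equivariant maps of transitive $\Lambda$-sets, with $|Q_0|=1$ and fiber sizes $e_1,\dots,e_t$. At most $\sum_s(e_s-1)$ indices $j\ne l$ have $\Lambda_j$ intransitive on $Q_t$.*

*Proof.* A subgroup transitive on $Q_{s-1}$ has at most $e_s$ orbits on $Q_s$. Adding at most $e_s-1$ generators from (1) merges them. So some $\sum_s(e_s-1)$ or fewer generators act transitively on $Q_t$. If $\Lambda_j$ is intransitive, $h_j$ must be among them, since all other generators lie in $\Lambda_j$. ∎

**Lemma 9.** *Let an orbit $O$ with $|O|\ge8$ receive claims of total $D>0$. Put $\varepsilon=1$ if it is a target orbit and $\varepsilon=0$ otherwise. Then $D+6\varepsilon\le|O|$.*

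*Proof.* If $O=O_m$ is a target orbit, then $\{m\}$ releases nodes in each claimant's orbit $O_j$. These lie in whichever of $T(u_m)$ and its complement misses $u_j$. By (2), the part containing $u_j$ is not a singleton. This gives the following table.

| Claimant | Claim | Nodes released in $O_j$, at least |
|---|---|---|
| size 3 | 3 | 1 |
| size 4, covered by $O$ | 2 | 1 |
| size 4, halving | 2 | 2 |
| size 5 | 1 | 1 |
| short tail | 3 | 3 |
| long tail | 1 | 0 |

Since $u_m$ is also released, the last column sums to at most four over all claimants.

**Reduction to three sizes.** Map each node of $O$ to its list of traces on all claimants' orbits, except those of size five. Let $Q$ be the image, and write $q=|Q|$ and $|O|=qh$.

If $q=1$, all claimants have orbits of size five, so $|O|\ge10$. For free $O$, Lemma 8 gives $D\le|O|-1$. For a target orbit, the table gives $D\le4$.

Suppose $q>1$. Build $Q$ by adding one trace coordinate at a time, starting with the two-node orbits. These give $a$ steps with fibers of size two, where $a=0$ if $\varepsilon=1$. Refine all later steps into primitive actions.

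Every resulting step has size at most four. Indeed, the group induced on each orbit used has order dividing $384=|S_2\wr S_4|$. A primitive group of order dividing $384$ is solvable, hence affine, of degree $3$ or $2^d$. In the latter case its point stabilizer is irreducible on $\mathbb F_2^d$ and has no nontrivial normal 2-subgroup. It therefore embeds in $S_3$, and $d\le2$.

Let $\sigma=\sum_s(e_s-1)$ for this tower. Lemma 8 gives three bounds, where we count the target of $O$, if any, in the last two:

- At most $a$ claimants have orbits of size two.
- At most $\sigma$ have orbits of size other than five.
- There are at most $\sigma+h-1$ in total.

A claim is $4$ for size two, $1$ for size five, and at most $3$ otherwise. Hence
$$D+6\varepsilon\le a+3\sigma+h-1+3\varepsilon\le3\sigma^*(q)+h+2.$$
Here $\sigma^*(q)$ is the maximum of $\sum(e_s-1)$ over factorizations of $q$ into factors $2,3,4$, and we used $\sigma^*(q)\ge\sigma+\lfloor a/2\rfloor$.

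It suffices to have $3\sigma^*(q)+2\le(q-1)h$. This holds for $q\ge24$, because $\sigma^*(q)\le\frac32\log_2q$. The remaining values are:

| $q$ | 2 | 3 | 4 | 6 | 8 | 9 | 12 | 16 | 18 |
|---|---|---|---|---|---|---|---|---|---|
| $\sigma^*(q)$ | 1 | 2 | 3 | 3 | 4 | 4 | 5 | 6 | 5 |
| sufficient $h$ | 5 | 4 | 4 | 3 | 2 | 2 | 2 | 2 | 1 |

An orbit of size nine receives no claims, by Lemma 7 and parity. Only $|O|\in\{8,12,16\}$ remains, and then no claimant has an orbit of size five.

**Sizes 8 and 12.** Two halving claimants from different sources would cut $O$ into four cells of size at most three, by (F2). They would release at least $8+2+2$ nodes if $O$ is free, and at least $6+3+3$ otherwise. By (3), at most one source halves $O$. The only other possible source is a single family of three-node orbits, when $|O|=12$.

If $O$ is free, this gives $D\le4$ for size eight and $D\le10$ for size twelve.

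If $O$ is a target orbit of size twelve, at most one claimant has a three-node orbit, by Lemma 7(2). With a long tail, $D\le4$. Without one, the first table gives $D\le6$.

If $O=O_m$ has size eight, no short tail claims from it. A long tail claims one node. For a family of four-node orbits there are at most six traces, hence two or four. Then $\{m\}$ releases at least two nodes of $O$. By (3) the family has one member, so $D=2$.

**Size 16.** Every source halves $O$ or is a family of four-node orbits covered by $O$. Two families of the latter kind would give free cells of sizes $1,3,3$, by (F1) and (F2). Two claimants would then release $7+4+4$ nodes, contradicting (3).

Suppose $i,j,p$ from three different sources halve $O$. By (F2), the eight cells have sizes $2+\tau$ and $2-\tau$ according to parity, for some integer $\tau$. If $|\tau|\le1$, then $\{i,j,p\}$ releases at least $13+2+2+2$ nodes, contradicting (3). If $|\tau|=2$, then $H_p$ is determined by $H_i$ and $H_j$. It is therefore invariant under $h_p$, as well as under every other generator in (1). This contradicts transitivity on $O$.

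So there are at most three sources, of which at most two halve $O$. If $O$ is free, $D\le12$. Otherwise, long tails claim at most two nodes, and the first table bounds the other claims by eight. Thus $D\le10$. ∎

All claims are paid, while every target orbit that receives a claim keeps six nodes. Hence $|V|\ge6k-6$. This contradiction proves Theorem 3. ∎

## C Proof of Theorem 5

The graph $G_3$ is a subdivision of $K_4$, so order two does not suffice on planar graphs. For the positive statement, we decompose the graph as in Babai's study of planar automorphism groups [1]. We use two known results.

- **Block and Tutte decomposition** ([11]; see also [5]). Every graph has an automorphism-invariant tree decomposition in which adjacent bags share at most two nodes. Each torso is a minor of the graph and is 3-connected, a cycle, or has at most two nodes. A *torso* is the graph induced by a bag, with its intersections with adjacent bags made into cliques.
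- **Mani's theorem** [9]. Every 3-connected planar graph is the skeleton of a convex polytope in $\mathbb R^3$ whose isometries induce all automorphisms of the graph.

Root the decomposition tree at its center, subdividing a central edge if necessary. For a disconnected graph, join the roots of the components to an empty bag. Automorphisms then act on the rooted tree.

Each torso has a straight-line embedding in $\mathbb R^3\setminus\{0\}$ on which its automorphisms act by orthogonal maps. Use a centered Mani polytope, a regular polygon, or standard basis vectors.

Let $\mathbf u,\mathbf v$ be 3-equivalent. An automorphism *serves* $J$ if it maps $\mathbf u_J$ to $\mathbf v_J$. For a tree node $t$, let $B_t$ be its bag. Let $A_t$ be the intersection of $B_t$ with the parent bag, empty at the root. Let $V_t$ consist of the nodes whose highest bag lies in the subtree of $t$, and put $I(t)=\{i:u_i\in V_t\}$.

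An automorphism serving $i\in I(t)$ maps $t$ to the unique $t'$ of the same depth with $v_i\in V_{t'}$. Every pair of indices is served. So $t'$ does not depend on $i$, and $t\mapsto t'$ is injective.

**Lemma 10.** *Let $I(t)\ne\emptyset$ and let $\alpha:A_t\to A_{t'}$ be a bijection. Suppose that, for each $i\in I(t)$, the map $\alpha$ extends to an automorphism serving $i$. Then it extends to one serving $I(t)$.*

*Proof.* We use induction from the leaves.

**Choosing a map on the bag.** Let $E$ be the set of automorphisms mapping $t$ to $t'$. Embed the torso of $t$ as above, and transport the embedding to $t'$ by one element of $E$. Every $g\in E$ then acts on this torso as an orthogonal map $\rho(g)$. Impose these conditions on $g$:

- $g|_{A_t}=\alpha$.
- For $i\in I(t)$ with $u_i\in B_t$, we have $g(u_i)=v_i$.
- For each child $s$ and each $i\in I(s)$, the map $g|_{A_s}$ extends to an automorphism serving $i$.

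Each condition is vacuous, or prescribes the image of a node, an edge, or an oriented edge of the torso. It can thus be written as $\rho(g)p=p'$. Here $p$ is the node, the midpoint of the edge, or the point one third along the oriented edge. By hypothesis, any two conditions have a common solution in $E$. If $A_t=\emptyset$, so do any three.

If $A_t=\emptyset$, choose a basis of the span of the points $p$ from among those points. If $A_t\ne\emptyset$, let $z\ne0$ be the barycenter of $A_t$, whose image is the same under all of $E$. Choose a basis of the span of $z$ and the points $p$, consisting of $z$ and at most two of those points. In either case, some $g\in E$ maps the entire basis as required.

For any other condition, pairwise solvability shows that $p'$ and $\rho(g)p$ have equal norms and equal inner products with the image of the basis. Since $\rho(g)p$ lies in the span of that image, $p'=\rho(g)p$. So $g$ satisfies every condition.

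**Gluing the branches.** For each child $s$ with $I(s)\ne\emptyset$, induction extends $g|_{A_s}$ to an automorphism $g_s$ serving $I(s)$. It maps $s$ to $s'$.

Call children $s$ of $t$ and $\tilde s$ of $t'$ *compatible* if an automorphism agreeing with $g$ on $A_s$ maps $s$ to $\tilde s$. After the two sets of children are identified by $g$, this is an equivalence relation. The injective assignment $s\mapsto s'$ therefore extends to a bijection consisting of compatible pairs.

On each $V_s$, use an automorphism witnessing compatibility, choosing $g_s$ where it is defined. Use $g$ on all other nodes. Every neighbor of $V_s$ outside $V_s$ lies in $A_s$, where the maps agree. The result is an automorphism that extends $\alpha$ and serves $I(t)$. ∎

At the root, Lemma 10 gives an automorphism mapping $\mathbf u$ to $\mathbf v$. This proves Theorem 5. ∎
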